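# Global convergence of the symmetric rank one line search method on strongly convex functions

Claude

*Autonomous unpublished manuscript*

The Symmetric Rank One (SR1) update can produce indefinite and arbitrarily large matrices. This paper considers the plain update, combined with a standard backtracking or strong Wolfe line search in which uphill directions are reversed. No update is skipped, and a matrix is perturbed only to avoid an exact breakdown. For every twice continuously differentiable strongly convex function of $n$ variables, the iterates are proved to converge R-superlinearly to the minimizer, from any starting point and any symmetric starting matrix. If the Hessian is Lipschitz continuous near the minimizer, the R-order is at least $2^{1/(n+2)}$. If, in addition, the steps are uniformly linearly independent and exact breakdowns are finite in number, the matrices converge to the true Hessian up to a rank one term that does not affect the line of search.

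*Key words:* Quasi-Newton methods, symmetric rank one update, line search, global convergence, order of convergence.

## 1. Introduction

Line search quasi-Newton methods solve the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

by iterations of the form

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{2}$$

where $g_k=\nabla f(x_k)$ and $B_k$ is a symmetric approximation to the Hessian $H(x)=\nabla^2f(x)$ at $x_k$. The simplest way of revising $B_k$ is the Symmetric Rank One (SR1) formula

$$B_{k+1}=B_k+\frac{r_kr_k^{\mathrm T}}{r_k^{\mathrm T}s_k},\qquad r_k\overset{\rm def}=y_k-B_ks_k,\qquad y_k\overset{\rm def}=g_{k+1}-g_k. \tag{3}$$

This formula has two well known defects. It does not preserve positive definiteness, so $d_k$ may point uphill or be almost orthogonal to $g_k$, and its denominator may be arbitrarily small. It is therefore usually placed inside a trust region method, and skipped unless

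$$|r_k^{\mathrm T}s_k|\ge c_0\|r_k\|\,\|s_k\| \tag{4}$$

for a constant $c_0\in(0,1)$.

Conn, Gould and Toint [5] proved that the SR1 matrices converge to the true Hessian when the latter is Lipschitz continuous, the iterates converge, (4) always holds and the steps are uniformly linearly independent. They also described how these hypotheses may fail. After a unit step, a small denominator adds a huge multiple of $g_{k+1}g_{k+1}^{\mathrm T}$ to the matrix, and this threatens to confine later steps to a hyperplane. Yet their last experiment points the other way. They ran SR1 with a backtracking line search, a setting they regarded as unsuitable, and simply reversed $d_k$ when it pointed uphill. No update was skipped, and on each of their five problems the method needed fewer gradients than the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method.

We show that the convergence seen in this experiment is guaranteed. Once a rule is supplied for exact breakdowns, the method converges R-superlinearly on every twice continuously differentiable strongly convex function, from every starting point and symmetric starting matrix. When the Hessian is Lipschitz continuous near the solution, the convergence is $(n+2)$-step R-quadratic. We assume neither (4), nor linear independence of the steps, nor boundedness or definiteness of the matrices. This gives SR1 a counterpart, for strongly convex functions, of Powell's global convergence theorem for BFGS [15].

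The proof rests on two observations. Firstly, although $B_k$ may behave wildly, its restriction to the hyperplane orthogonal to $g_k$ is well behaved: once the steps are short, an update cannot lower the small eigenvalues of this restriction. Secondly, the denominator in (3) cancels from the ratio of two determinants with complex shifts. That ratio is bounded above and below for all symmetric matrices, so it can serve as a potential.

Section 2 states the algorithm and the assumptions, and reviews earlier results. Section 3 proves the convergence of the iterates, and Section 4 examines the matrices.

## 2. The SR1 method in a line search framework

We consider the following algorithm.

**Algorithm 1.** Let a point $x_0$ and a symmetric matrix $B_0$ be given, and set $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise compute $d_k=-B_k^{-1}g_k$.

*Step 2.* Find $s_k=\alpha_kd_k$ by a line search, the sign of $\alpha_k$ being such that $g_k^{\mathrm T}s_k<0$. Set $x_{k+1}=x_k+s_k$.

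*Step 3.* Compute $B_{k+1}$ from (3), increase $k$ by one and return to Step 1.

Three comments complete this description.

(i) The line search uses the conditions

$$f(x_k+s_k)\le f(x_k)+c_1g_k^{\mathrm T}s_k, \tag{5}$$

$$|\nabla f(x_k+s_k)^{\mathrm T}s_k|\le c_2|g_k^{\mathrm T}s_k|, \tag{6}$$

in one of two ways.

(LS.1) *Backtracking.* Starting from $|\alpha_k|=1$, the step is multiplied by factors in $[\rho,\rho']\subset(0,1)$ until (5) holds. We require $0<c_1<\rho/(1+\rho)$.

(LS.2) *Strong Wolfe search.* The step satisfies (5) and (6), and $\alpha_k=1$ is chosen whenever it qualifies. We require $0<c_1<c_2\le1-2c_1$.

The experiment in [5] uses (LS.1) with $c_1=0.1$ and $\rho=\rho'=\frac12$. The customary values $c_1=10^{-4}$ and $c_2=0.9$ are admissible in (LS.2).

(ii) The iteration breaks down if $\det B_k$, $g_k^{\mathrm T}d_k$ or $r_k^{\mathrm T}s_k$ is exactly zero. We cover these coincidences by two rules, in which adj denotes the adjugate.

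(E.1) If $g_k^{\mathrm T}\operatorname{adj}(B_k)g_k=0$ when $d_k$ is to be computed, add to $B_k$ any positive multiple of $I$ that makes this quantity nonzero.

(E.2) If $B_k$ is then singular, or if $r_k^{\mathrm T}s_k=0$ at Step 3, add to $B_k$ any nonzero multiple of $g_kg_k^{\mathrm T}$ that has norm at most $\|s_{k-1}\|$ (at most 1 if $k=0$) and gives a nonsingular matrix. In the second case, recompute $r_k$.

The perturbations may be as small as one likes. The rules are never invoked for a quantity that is merely small.

(iii) Arithmetic is exact, and we suppose throughout that the algorithm generates an infinite sequence. Norms are Euclidean, or induced by the Euclidean norm, except for the Frobenius norm $\|\cdot\|_F$.

Our assumptions are as follows.

(AS.1) $f$ is twice continuously differentiable.

(AS.2) Either (a) $f$ is strongly convex, and $x_*$ denotes its minimizer; or (b) $\{x_k\}$ converges to a point $x_*$ at which $H(x_*)$ is positive definite.

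(AS.3) $H(x)$ is Lipschitz continuous in a neighbourhood of $x_*$.

In case (b), $f$ need not be convex and $x_*$ is not assumed to be stationary. The independence hypothesis of [5] will be used only in the last assertion of Section 4.

(AS.4) There is an $m$ such that, for every large $k$, some $n$ of the vectors $s_j/\|s_j\|$, $k\le j\le k+m$, form a matrix whose smallest singular value exceeds a fixed positive constant.

We now recall what is known. Khalfan, Byrd and Schnabel [10] dispensed with (AS.4), and obtained $(n+1)$-step superlinear and $2n$-step quadratic convergence for an SR1 line search method. They assume that the iterates converge, that (4) always holds, and that the matrices are bounded and positive definite. The trust region analysis in [3] removes definiteness, but retains boundedness and (4). The theory of Kelley and Sachs [9] is local. Nocedal and Wright [13, Section 6.4] point out the absence of results comparable to those for BFGS. Later work obtains explicit rates by changing the method: Ye et al. [17] inflate $B_k$ to keep it above the Hessian, and Wang, Fadili and Ochs [16] add regularization.

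For positive definite updates, Powell's theorem [15] was extended in [4] to the convex Broyden class without its Davidon–Fletcher–Powell endpoint. That endpoint can fail on strongly convex functions [12]. Orders greater than one are classical for exact line searches [2, 7]. Recently Kumada, Marumo and Takeda [11] proved global convergence with order greater than one for a BFGS variant that updates along exact generalized eigenvectors of the true Hessian. Algorithm 1 with (LS.1) uses only function values and one gradient per iteration.

The absence of skipping matters for our rate. Let $f(x)=\frac12x^{\mathrm T}\operatorname{diag}(\frac32,\frac12)x$ and $B_0=I$, and use (LS.1) with $c_1=0.1$. As long as $B_k=I$, the unit step is accepted and maps the gradient $(p,q)$ to $\frac12(-p,q)$. The ratio

$$\frac{|r_k^{\mathrm T}s_k|}{\|r_k\|\,\|s_k\|}=\frac{|p^2-q^2|}{p^2+q^2}$$

is therefore constant. On an open set of starting points, the test (4) would reject every update and the convergence would be only linear.

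## 3. Convergence of the iterates

We assume (AS.1) and (AS.2) in this section. We first suppose that (E.1) and (E.2) are invoked only finitely often, and consider iterations after their last use. The appendix removes this restriction.

We begin by noting that $s_k\to0$. This is clear in case (b). In case (a), if $H(x)\succeq cI$ with $c>0$, then

$$0\ge f(x_{k+1})-f(x_k)\ge g_k^{\mathrm T}s_k+\tfrac12c\|s_k\|^2,$$

and (5) gives $\sum\|s_k\|^2<\infty$. In both cases the iterates are bounded. For large $k$, define

$$H_k=\int_0^1H(x_k+ts_k)\,\mathrm dt,\qquad \varepsilon_k=\|H_k^{-1/2}H_{k+1}H_k^{-1/2}-I\|+2\|H_{k+1}^{-1}\|\,\|s_k\|. \tag{7}$$

(The last term is needed only in the appendix.) Then $y_k=H_ks_k$, the $H_k$ are bounded and uniformly positive definite, and $\varepsilon_k\to0$ by uniform continuity.

### 3.1. The line search

The line search enters the analysis through the scalars

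$$\tau_k=\frac{y_k^{\mathrm T}s_k}{|g_k^{\mathrm T}s_k|},\qquad \lambda_k=\frac{y_k^{\mathrm T}s_k}{s_k^{\mathrm T}B_ks_k}=\frac{\tau_k}{\alpha_k}, \tag{8}$$

and through

$$a_k=\tau_k-1,\qquad b_k=\lambda_k-1,\qquad \theta_k=a_k/b_k,\qquad \mu_k=1+a_k\theta_k.$$

Here $b_k\ne0$ because $r_k^{\mathrm T}s_k\ne0$. A unit step has $\theta_k=1$, and an exact line search has $\theta_k=0$.

**Lemma 1.** *There exist $\delta\in(0,1)$ and nonnegative numbers $\vartheta_k\to0$ such that, for large $k$,*

$$\delta\min[1,|\lambda_k|]\le\tau_k\le2-\delta,\qquad |\tau_k-1|\le(1+\vartheta_k)|\lambda_k-1|, \tag{9}$$

*and*

$$|a_k|<1,\qquad|\theta_k|\le1+\vartheta_k\le2,\qquad\mu_k\ge\tfrac14(1-a_k^2). \tag{10}$$

*If $x_k\to x_*$ and* (AS.3) *holds, one may take $\vartheta_k=O(\|s_k\|)$.*

**Proof.** We omit the index $k$. Uniformly for bounded $t>0$,

$$\frac{f(x+ts)-f(x)}{|g^{\mathrm T}s|}=-t+\tfrac12\tau t^2(1+o(1)),\qquad \frac{\nabla f(x+ts)^{\mathrm T}s}{|g^{\mathrm T}s|}=-1+\tau t(1+o(1)). \tag{11}$$

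Thus (5) gives $0<\tau\le2(1-c_1)+o(1)$, while a trial step $ts$ that violates (5) has $\tau t\ge2(1-c_1)-o(1)$. The second part of (9) is now immediate if $\alpha=1$, if $\lambda<0$ or if $\lambda\ge2$.

Consider (LS.1). If $|\alpha|=1$, then $\tau=|\lambda|$ and (9) holds. Otherwise the last rejected trial was $ts$ with $1<t\le\min[1/\rho,1/|\alpha|]$. Hence

$$\tau\ge2\rho(1-c_1)-o(1),\qquad|\lambda|\ge2(1-c_1)-o(1).$$

The first inequality bounds $\tau$ away from zero. Since $(1+\rho)(1-c_1)>1$, we also have $\tau+|\lambda|\ge2$ for large $k$. Together with $\tau\le|\lambda|$, this gives $|\tau-1|\le|\lambda|-1\le|\lambda-1|$. So (9) holds with $\vartheta=0$, and $\mu\ge1-|a|$.

Under (LS.2), condition (6) says that $|\tau-1|\le c_2$. It remains to consider $0<\lambda<2$ with $\alpha\neq1$. The unit step is then $ts$ with $t=\lambda/\tau\le2/(1-c_2)$, and it violates (5) or (6). By (11) and $c_2\le1-2c_1$, either violation gives $|\lambda-1|\ge c_2-o(1)$. This proves (9), and $\mu\ge1-|a|-\vartheta\ge\frac12(1-|a|)$ for large $k$.

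In both cases (10) follows from $1-a^2\le2(1-|a|)$. Under the final hypothesis, the $o(1)$ terms are $O(\|s_k\|)$. □

### 3.2. Measures of progress

Let $B$ be symmetric and $g\ne0$. We call the eigenvalues $\beta_1\le\dots\le\beta_{n-1}$ of the quadratic form of $B$ restricted to $g^\perp$ the *tangential eigenvalues* of $(B,g)$. For complex $z$, let

$$u(z)=\operatorname{adj}(B+zI)g,\qquad\Delta(z)=g^{\mathrm T}u(z)=\|g\|^2\prod_{j=1}^{n-1}(\beta_j+z). \tag{12}$$

Transposition never includes conjugation, and $\mathrm i$ is the imaginary unit. Suppose that $\Delta(0)\ne0$, which for nonsingular $B$ means that $g^{\mathrm T}B^{-1}g\ne0$. Given $\omega\in(0,1]$, define

$$U=\|u(\mathrm i)\|,\qquad\Omega=\frac{|\det(B+(-1+\mathrm i\omega)I)|}{|\det(B+\mathrm iI)|},\qquad\Phi=\prod_{\beta_j>0}\frac1{\min[4\beta_j,1]}, \tag{13}$$

$$\gamma=\frac{|\Delta(0)|}{\|u(0)\|},\qquad\eta=\frac{\gamma U}{|\Delta(\mathrm i)|}. \tag{14}$$

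Only $\Omega$ depends on $\omega$. We write $U_k,\Omega_k,\dots$ and $U_k^+,\Omega_k^+,\dots$ for the values of these quantities at the scaled pairs

$$(H_k^{-1/2}B_kH_k^{-1/2},\,H_k^{-1/2}g_k)\quad\text{and}\quad(H_k^{-1/2}B_{k+1}H_k^{-1/2},\,H_k^{-1/2}g_{k+1}),$$

respectively. Thus $U_k^+$ and $U_{k+1}$ differ only in the scaling. The notation $X\lesssim Y$ means $X\le CY$, with $C$ depending only on $n$ and $\delta$.

**Lemma 2.** *We always have*

$$U\ge\|g\|,\qquad\Phi\ge1,\qquad(\omega/3)^n\le\Omega\le2^n. \tag{15}$$

*If $\varepsilon_k\le\omega/2$, changing the scaling from $H_k$ to $H_{k+1}$ preserves the signs of the tangential eigenvalues, and $X_k^+\lesssim X_{k+1}\lesssim X_k^+$ for each quantity $X$ in* (13) *and* (14).

**Proof.** The matrix $\operatorname{adj}(B+\mathrm iI)$ is normal and its eigenvalues have modulus at least one. Moreover $\omega/3\le|t-1+\mathrm i\omega|/|t+\mathrm i|\le2$ for real $t$. This gives (15).

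All the quantities are orthogonally invariant, so we may take $H_k=I$ and $H_{k+1}=M=I+E$, with $\|E\|\le\omega/2$. In the new scaling, $\det(B+zI)$ and $u(z)$ become

$$\frac{\det(B+zM)}{\det M}\quad\text{and}\quad\frac{\det(B+zM)}{\det M}\,M^{1/2}(B+zM)^{-1}g.$$

Now $B+zM=(B+zI)(I+Z)$, where $\|Z\|\le|z|\,\|E\|/|\operatorname{Im}z|\le1/\sqrt2$ for $z=\mathrm i$ and $z=-1+\mathrm i\omega$. This settles $U$ and $\Omega$.

The new tangential eigenvalues are the stationary values of $p^{\mathrm T}Bp/p^{\mathrm T}Mp$ on $g^\perp$. By the minimax theorem, they are the old ones multiplied by factors in $[\frac23,2]$. This settles their signs, $\Phi$ and, by (12), $|\Delta(\mathrm i)|$. Finally $\gamma$ becomes $|g^{\mathrm T}p|/(p^{\mathrm T}Mp)^{1/2}$ with $p=\operatorname{adj}(B)g$, which settles $\gamma$ and $\eta$. □

### 3.3. A single iteration

Fix a large $k$, omit this index, and denote the two scaled pairs by $(B,g)$ and $(B^+,g^+)$. In the scaled variables, (3) is unchanged and $y=s$.

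Let $e=s/\|s\|$. Since $u(0)$ is parallel to $e$, we have $\gamma=-g^{\mathrm T}e$ and $s=\tau\gamma e$. Also $Be$ is a multiple of $g$, and $e^{\mathrm T}Be=1/\lambda$. Hence there are a vector $v\perp e$ and a symmetric matrix $S$ with $Se=0$ such that

$$\begin{aligned}g&=-\gamma(e+v),&B&=S+\lambda^{-1}(e+v)(e+v)^{\mathrm T},\\ g^+&=-\gamma(v-ae),\qquad&B^+&=S+ee^{\mathrm T}+b^{-1}vv^{\mathrm T}.\end{aligned} \tag{16}$$

The second line follows from $g^+=g+s$ and from (3) with $r=\|s\|(be-v)/\lambda$. Regarding $S$ as an operator on $e^\perp$, put

$$\pi(z)=\det(S+zI),\qquad h(z)=(S+zI)^{-1}v,\qquad\xi(z)=v^{\mathrm T}h(z),\qquad\zeta(z)=b+\xi(z).$$

These are defined for nonreal $z$. They are also defined for $z=0$, because $\pi(0)=\lambda\det B\neq0$.

We apply to (16) the rank one identities

$$\det(M+tpp^{\mathrm T})=\det M+t\,p^{\mathrm T}\operatorname{adj}(M)p,\qquad\operatorname{adj}(M+tpp^{\mathrm T})p=\operatorname{adj}(M)p.$$

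Noting that $\theta\zeta=a+\theta\xi$, we obtain

$$u=-\gamma\pi\,(e+zh),\qquad u^+=-\gamma\pi\,\bigl(-\theta\zeta e+(1+z)h\bigr), \tag{17}$$

$$\det(B+zI)=\frac\pi\lambda(1+z+z\zeta),\qquad\det(B^++zI)=\frac\pi b(1+z)\zeta. \tag{18}$$

Diagonalizing $S$ also shows that

$$\operatorname{Im}\zeta=\operatorname{Im}\xi=-\|h\|^2\operatorname{Im}z. \tag{19}$$

Let $t_0=e^{\mathrm T}g/\|g\|$, and let $t_1,\dots,t_{n-1}$ be the components of $e$ along orthonormal eigenvectors belonging to the $\beta_j$. Then $\sum_{j\ge0}t_j^2=1$. Define

$$\varphi(z)=\sum_{j\ge1}\frac{t_j^2}{\beta_j+z}.$$

The vector $p=(\xi e-h)/(1+z\xi)$ satisfies $g^{\mathrm T}p=0$, and $(B+zI)p-e$ is a multiple of $g$. Therefore $\varphi=e^{\mathrm T}p=\xi/(1+z\xi)$. By (17), $\Delta=\gamma^2\pi(1+z\xi)$ and $\Delta^+=\gamma^2\pi(a^2+(\mu+z)\xi)$. We deduce the identities of rational functions

$$\frac1{1+z\xi}=1-z\varphi=t_0^2+\sum_{j\ge1}\frac{t_j^2\beta_j}{\beta_j+z}, \tag{20}$$

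$$\frac{\Delta^+}{\Delta}=a^2+\bigl(\mu+z(1-a^2)\bigr)\varphi. \tag{21}$$

Finally, let $L=U^+/U$. With $h$, $\xi$ and $\zeta$ evaluated at $z=\mathrm i$, equations (17), (19) and (20) give

$$L^2=\frac{\theta^2|\zeta|^2+2\|h\|^2}{1+\|h\|^2}, \tag{22}$$

$$\eta^2=\frac{1+\|h\|^2}{|1+\mathrm i\xi|^2}=\operatorname{Re}\frac1{1+\mathrm i\xi}=t_0^2+\sum_{j\ge1}\frac{t_j^2\beta_j^2}{1+\beta_j^2}\le1. \tag{23}$$

The next lemma is the source of the fast convergence.

**Lemma 3.** *For large $k$ and every $\omega\in(0,1]$,*

$$(U^+)^2\Omega^+\le12\,\omega\max[1,L^2]\,U^2\Omega. \tag{24}$$

**Proof.** Let $z_1=-1+\mathrm i\omega$. By (18), $\zeta$ does not vanish at nonreal points, and

$$\frac{\Omega^+}{\Omega}=\frac{\omega}{|z_1+\mathrm i\omega/\zeta(z_1)|}\cdot\frac{|1+\mathrm i+\mathrm i\zeta(\mathrm i)|}{\sqrt2\,|\zeta(\mathrm i)|}.$$

The factor $\lambda/b$, which contains the SR1 denominator, has cancelled. By (19), the real part of $z_1+\mathrm i\omega/\zeta(z_1)$ is at most $-1$. Writing $\zeta=\zeta(\mathrm i)$, we thus have

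$$\Omega^+/\Omega\le\omega(1+|\zeta|)/|\zeta|.$$

If $|\zeta|\ge1$, this proves (24). If $|\zeta|<1$, then (22), $|\theta|\le2$ and $\|h\|^2\le|\zeta|$ give $L^2\le6|\zeta|$. Hence $L^2\Omega^+/\Omega\le12\omega$. □

### 3.4. The tangential eigenvalues

It remains to control the factor $\max[1,L^2]$ in (24). We show that $L$ can be large only when a small positive tangential eigenvalue increases substantially.

**Lemma 4.** *For large $k$ and all $j$, we have $\beta_j^+\ge\min[\beta_j,\frac14]$.*

**Proof.** Let $p^+=te+p_\perp$ be orthogonal to $g^+$, where $p_\perp\perp e$. Then $v^{\mathrm T}p_\perp=at$, so $p=-ate+p_\perp$ is orthogonal to $g$. From (16),

$$(p^+)^{\mathrm T}B^+p^+=p^{\mathrm T}Bp+\mu t^2,\qquad\|p^+\|^2=\|p\|^2+(1-a^2)t^2.$$

By (10), it follows that

$$(p^+)^{\mathrm T}(B^+-\sigma I)p^+\ge p^{\mathrm T}(B-\sigma I)p\qquad\text{for all }\sigma\le\tfrac14.$$

If the left side is negative definite on a subspace, then the linear map $p^+\mapsto p$ is injective there, and the right side is negative definite on the image. Hence $\beta_j^+<\sigma$ implies $\beta_j<\sigma$. □

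By Lemmas 2 and 4, the number of negative tangential eigenvalues is eventually nonincreasing, and therefore eventually constant. We do not need it to be zero. From that point on, $\beta_j$ and $\beta_j^+$ have the same sign for every $j$, and

$$1\le\Gamma_k\overset{\rm def}=\frac{\Phi_k}{\Phi_k^+}\lesssim\frac{\Phi_k}{\Phi_{k+1}}. \tag{25}$$

**Lemma 5.** *For large $k$, we have $\eta_k\gtrsim\tau_k/\Gamma_k$.*

**Proof.** Let $\sigma_0=(1-a^2)/16$, so that $\sigma_0\le\min[\frac1{16},\frac14\mu]$. For each $j$ with $0<\beta_j\le\frac14$, consider the interval

$$\bigl[\tfrac12\beta_j,\ 2\min[\beta_j^+,\tfrac14]\bigr].$$

On a logarithmic scale, these intervals have total length at most $(n-1)\log4+\log\Gamma$. Some $\sigma\in[\sigma_0/(4^n\Gamma),\sigma_0]$ therefore lies in none of them. For this $\sigma$ and every $j$, the numbers $\beta_j-\sigma$ and $\beta_j^+-\sigma$ have the same sign, and

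$$|\beta_j-\sigma|\ge\tfrac12\max[\sigma,|\beta_j|]\ge\tfrac13\sigma(1+\beta_j^2)^{1/2}. \tag{26}$$

The agreement of signs shows that $\Delta^+(-\sigma)/\Delta(-\sigma)>0$. Since $\mu-\sigma(1-a^2)\ge\frac12\mu$, equation (21) yields $\varphi(-\sigma)\ge-2/\mu$. Using (20), (26), the Cauchy–Schwarz inequality and (23), we obtain

$$\tfrac12\le1+\sigma\varphi(-\sigma)\le\frac3\sigma\Bigl(t_0^2+\sum_{j\ge1}\frac{t_j^2|\beta_j|}{(1+\beta_j^2)^{1/2}}\Bigr)\le\frac{3\eta}\sigma.$$

Thus $\eta\ge\sigma/6$. The result follows because $1-a^2=\tau(2-\tau)\ge\delta\tau$. □

**Lemma 6.** *For large $k$, we have $\max[1,L_k]\lesssim\Gamma_k\Gamma_{k+1}$.*

**Proof.** At $z=\mathrm i$ we have $\operatorname{Re}(\mathrm i\xi)\ge0$, and so $|\theta\zeta|=|a+\theta\xi|\le3|1+\mathrm i\xi|$. Then (22) and (23) give

$$L_k^2\le11/\eta_k^2. \tag{27}$$

If $\tau_k\ge\frac12$, Lemma 5 completes the proof. There is also nothing to prove if $L_k\le\Gamma_k$. We therefore assume that $\tau_k<\frac12$ and $L_k>\Gamma_k$, and show that Lemma 5 can be used at the next iteration instead.

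Let $R=\|u^+(0)\|/\|u(0)\|$. By (17),

$$R^2=\theta^2\zeta(0)^2+\|h(0)\|^2.$$

We have $\|h(\mathrm i)\|\le\|h(0)\|\le R$ and $\zeta(\mathrm i)=\zeta(0)-\mathrm i\,h(0)^{\mathrm T}h(\mathrm i)$. The Cauchy–Schwarz inequality then gives $|\theta\zeta(\mathrm i)|^2\le4R^2(1+\|h(\mathrm i)\|^2)$. Hence $L^2\le6R^2$, by (22).

Next, (12) and (14) show that

$$\eta=\frac U{\|u(0)\|}\prod_j\frac{|\beta_j|}{(1+\beta_j^2)^{1/2}}.$$

The factors with $\beta_j<0$ do not increase during the iteration, because $\beta_j\le\beta_j^+<0$. The product of the other factors lies between two constant multiples of $1/\Phi$. Therefore

$$\eta^+/\eta\lesssim\Gamma L/R\lesssim\Gamma. \tag{28}$$

Since $|\varphi(\mathrm i)|\le1$, equation (21) gives $|\Delta^+(\mathrm i)|\lesssim|\Delta(\mathrm i)|$. From $\gamma=\eta|\Delta(\mathrm i)|/U$ and (28), we conclude that

$$\gamma^+/\gamma\lesssim\Gamma/L<1.$$

Let $d^+=-(B^+)^{-1}g^+$. As $B^+e=e$, we have $\|d^+\|\ge|e^{\mathrm T}d^+|=\gamma|a|\ge\frac12\gamma$. Consequently

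$$|\lambda_{k+1}|\gtrsim\frac{\|d^+\|^2}{|(g^+)^{\mathrm T}d^+|}=\frac{\|d^+\|}{\gamma^+}\gtrsim1. \tag{29}$$

So $\tau_{k+1}\gtrsim1$ by (9), and $\eta_{k+1}\gtrsim1/\Gamma_{k+1}$ by Lemma 5. Combining this with (27), (28) and Lemma 2,

$$L_k\lesssim1/\eta_k\lesssim\Gamma_k/\eta_{k+1}\lesssim\Gamma_k\Gamma_{k+1}.\qquad\square$$

### 3.5. The convergence theorem

**Theorem 7.** *Assume that* (AS.1) *and* (AS.2) *hold, where $\{x_k\}$ is an infinite sequence generated by Algorithm 1 with* (LS.1) *or* (LS.2) *and the rules* (E.1) *and* (E.2)*, from any $x_0$ and any symmetric $B_0$. Then $\nabla f(x_*)=0$ and*

$$\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=0. \tag{30}$$

*If* (AS.3) *also holds, there is a sequence $w_k\to0$ such that $\|x_k-x_*\|=O(w_k)$ and, for each fixed $j>n$,*

$$w_{k+j}=O\bigl(w_k^{\,1+(j-n)/2}\bigr). \tag{31}$$

**Proof.** Define

$$w_k=U_k\Phi_k\Phi_{k+1}.$$

This sequence does not depend on $\omega$, and $\|g_k\|=O(w_k)$ by (15). Choose $k_0$, independently of $\omega$, so that the preceding lemmas apply and $\varepsilon_k\le\frac12$ for $k\ge k_0$. Lemma 6 and (25) then give

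$$\max[1,L_k]\lesssim\Phi_k/\Phi_{k+2}.$$

If also $\varepsilon_k\le\omega/2$, Lemmas 2 and 3 yield

$$w_{k+1}^2\Omega_{k+1}\le C\omega\,w_k^2\Omega_k, \tag{32}$$

where $C$ depends only on $n$ and $\delta$. Iterating (32) and using the bounds on $\Omega$ in (15), we find that

$$w_{k+j}^2\le(C\omega)^j(6/\omega)^n\,w_k^2\qquad\text{whenever }k\ge k_0\text{ and }2\sup_{l\ge k}\varepsilon_l\le\omega\le1. \tag{33}$$

Every fixed $\omega\in(0,1]$ is admissible in (33) once $k$ is large. Hence $\limsup w_k^{1/k}\le(C\omega)^{1/2}$ for every such $\omega$, and so $w_k^{1/k}\to0$. In particular $g_k\to0$. In either case of (AS.2), it follows that $x_k\to x_*$ and $\nabla f(x_*)=0$. Near $x_*$, the quantities $\|x-x_*\|$, $\|\nabla f(x)\|$ and $(f(x)-f(x_*))^{1/2}$ are bounded by constant multiples of one another. This proves (30).

Since $f(x_k)$ decreases, the same comparison gives $\sup_{l\ge k}\|x_l-x_*\|=O(w_k)$. Under (AS.3), there is then a constant $c$ such that $2\sup_{l\ge k}\varepsilon_l\le cw_k$ for large $k$. Taking $\omega=cw_k$ in (33) gives (31). □

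**Corollary 8.** *Under the assumptions of Theorem 7, including* (AS.3)*, the convergence is $(n+2)$-step R-quadratic, and its R-order is at least*

$$\max_{j>n}\Bigl(1+\frac{j-n}2\Bigr)^{1/j}\ge2^{1/(n+2)}. \tag{34}$$

**Proof.** Apply (31) along each residue class modulo $j$. The choice $j=n+2$ gives $w_{k+n+2}=O(w_k^2)$. □

For large $n$, the choice $j=n+\lceil n/\log n\rceil$ shows that the left side of (34) is at least $1+(1-o(1))(\log n)/n$. The positive root of $t^{n+1}=t^n+1$ has the same leading behaviour. That root is the order classically obtained for the multipoint secant method under a linear independence hypothesis [14].

## 4. Convergence of the matrices

Adding a multiple of $g_kg_k^{\mathrm T}$ to $B_k$ changes $B_k^{-1}$ by a multiple of $s_ks_k^{\mathrm T}$, and leaves the line of search unchanged. We now show that such a term is the only part of $B_k^{-1}$ that can become unbounded. To remove it, define

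$$W_k\overset{\rm def}=B_k^{-1}-\frac{y_k^{\mathrm T}B_k^{-1}y_k-y_k^{\mathrm T}s_k}{(y_k^{\mathrm T}s_k)^2}\,s_ks_k^{\mathrm T}. \tag{35}$$

The proof below establishes an identity, (37), to which the bounded deterioration arguments of [1, 6] can be applied.

**Theorem 9.** *Assume that* (AS.1)–(AS.3) *hold, where $\{x_k\}$ is generated as in Theorem 7, and that* (E.1) *and* (E.2) *are invoked only finitely often. Then $W_k$ is defined and bounded for large $k$, $W_{k+1}-W_k\to0$ and, for each fixed $j\ge0$,*

$$\lim_{k\to\infty}\frac{\|(W_k-H(x_*)^{-1})y_{k+j}\|}{\|y_{k+j}\|}=0. \tag{36}$$

*If* (AS.4) *also holds, there are scalars $\kappa_k$ such that $B_k-\kappa_kg_kg_k^{\mathrm T}\to H(x_*)$.*

**Proof.** Theorem 7 and Lemma 1 show that $\sum(\varepsilon_k+\vartheta_k)<\infty$. In the notation of Section 3.3, put

$$F=B^{-1}-I,\quad P=I-ee^{\mathrm T},\quad T=FP,\quad\nu=e^{\mathrm T}Fe,\quad q=T^{\mathrm T}e,\quad D=P+\theta ee^{\mathrm T}.$$

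Then $Fe=\nu e+q$. Inverting the matrices in (16), we find that $q=-h(0)$, that $\nu=\zeta(0)\ne0$, and that

$$F^+\overset{\rm def}=(B^+)^{-1}-I=PFP-qq^{\mathrm T}/\nu.$$

By (17), the next search direction is parallel to $DFe=\theta\nu e+q$. Let $e^+$ be a unit vector in this direction, and let $P^+=I-e^+(e^+)^{\mathrm T}$. If $p\perp e^+$, then $q^{\mathrm T}p=-\theta\nu e^{\mathrm T}p$, so that $F^+p=PFPp+\theta(e^{\mathrm T}p)q=PFDp$. That is,

$$F^+P^+=T^{\mathrm T}DP^+. \tag{37}$$

We next account for the change of scaling. With $K=H_{k+1}^{1/2}H_k^{-1/2}=I+O(\varepsilon_k)$, we have

$$F_{k+1}=KF^+K^{\mathrm T}+O(\varepsilon_k),\qquad e_{k+1}=\pm Ke^+/\|Ke^+\|. \tag{38}$$

In particular $K^{\mathrm T}P_{k+1}=P^+K^{\mathrm T}P_{k+1}$, and (37) gives

$$T_{k+1}=T_k^{\mathrm T}D_kP_k^++O(\varepsilon_k)(1+\|T_k\|).$$

As $\|D_k\|\le1+\vartheta_k$, the sequence $\|T_k\|_F$ is bounded and has summable increases, so it converges. Thus $\|T\|_F^2-\|T^{\mathrm T}DP^+\|_F^2\to0$.

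Let $\ell=Fe/\|Fe\|$. The range of $DP^+$ is orthogonal to $\ell$, so we have both

$$\|T^{\mathrm T}DP^+\|_F^2=\|T\|_F^2-(1-\theta^2)\|q\|^2-\|T^{\mathrm T}De^+\|^2$$

and

$$\|T^{\mathrm T}DP^+\|_F^2\le\|D\|^2\bigl(\|T\|_F^2-\|T^{\mathrm T}\ell\|^2\bigr).$$

Since $\theta^2\le1+o(1)$, we deduce that

$$(1-\theta_k^2)\|q_k\|^2\to0,\qquad T_{k+1}-T_k^{\mathrm T}D_k\to0,\qquad T_k^{\mathrm T}\ell_k\to0. \tag{39}$$

We claim that $q_k\to0$. Otherwise, restrict attention to a subsequence on which $\|q\|$ is bounded away from zero. There $\theta^2\to1$. Since

$$T^{\mathrm T}\ell=\frac{\nu q+PTq}{(\nu^2+\|q\|^2)^{1/2}}\to0,$$

the scalar $\nu$ is bounded and $PTq=-\nu q+o(1)$. Hence

$$F^+DFe=F^+q=-(\nu+\|q\|^2/\nu)\,q+o(1),$$

where $|\nu+\|q\|^2/\nu|\ge2\|q\|$ and $\|DFe\|$ is bounded. So $F^+e^+$ is bounded away from zero, and its direction is $\pm q/\|q\|+o(1)$. Because $\|F^+\|\le\|F^+e^+\|+O(1)$, equation (38) gives $\ell_{k+1}=\pm q/\|q\|+o(1)$. Then, by (39),

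$$e_k^{\mathrm T}T_{k+1}^{\mathrm T}\ell_{k+1}=\pm e^{\mathrm T}DTq/\|q\|+o(1)=\pm\theta\|q\|+o(1).$$

This contradicts the last limit in (39), and proves the claim.

Now $T^{\mathrm T}D-T=\theta qe^{\mathrm T}-eq^{\mathrm T}\to0$, so (39) gives $T_{k+1}-T_k\to0$. Since $T_{k+j}e_{k+j}=0$, it follows that $T_ke_{k+j}\to0$ for each fixed $j$. The assertions about $W_k$ follow from

$$W_k=H_k^{-1}+H_k^{-1/2}(T_k+q_ke_k^{\mathrm T})H_k^{-1/2},$$

because $H_k\to H(x_*)$ and $H_k^{-1/2}y_k$ is parallel to $e_k$.

Under (AS.4), the vectors $e_k$ are also uniformly linearly independent, so $T_k\to0$ and $W_k^{-1}\to H(x_*)$. As $B_ks_k$ is parallel to $g_k$, the Sherman–Morrison formula applied to (35) shows that $W_k^{-1}-B_k$ is a multiple of $g_kg_k^{\mathrm T}$. □

Theorem 9 complements the theorem of [5]. That result allows arbitrary steps and provides a rate, but requires (4). Ours concerns the steps of Algorithm 1, and needs no lower bound on the denominators.

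## 5. Conclusion

On twice continuously differentiable strongly convex functions, the SR1 method needs no trust region, skipping test or enforcement of positive definiteness. With either of two standard line searches, reversal of uphill directions and a rule for exact breakdowns, it converges globally and R-superlinearly. Its R-order exceeds one when the Hessian is Lipschitz continuous near the solution. On these functions, the large corrections discussed in [5] therefore cannot cause the method to stall.

Two classical ideas reappear in the proof in altered form. Fletcher [8] showed that, on quadratics, the convex Broyden class moves the scaled eigenvalues monotonically; Lemma 4 recovers a monotonicity for SR1 on the hyperplane orthogonal to the gradient. Determinants serve as potentials for positive definite matrices in [4, 15, 17]; the complex shifts in (13) make them usable for all symmetric matrices.

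The results are asymptotic and concern exact arithmetic. We do not bound the number of iterations before fast convergence begins, and we claim neither one-step Q-superlinear convergence nor that (34) is sharp.

## Appendix: exact breakdowns

We show that the proof of Theorem 7 remains valid however often (E.1) and (E.2) are invoked. Let $B_k$ now denote the matrix actually used in (3), and define $\lambda_k$ by the first expression for it in (8). Let the superscript $+$ refer to the matrix delivered by (3), before any perturbation.

*Lemma 1.* The proof of (9) does not use $b_k\ne0$. If $r_k^{\mathrm T}s_k=0$ at Step 3 and $k$ is large, then $\lambda_k=1$ before the perturbation, and (9) forces $\tau_k=1$. After the perturbation, $B_ks_k$ is still a nonzero multiple of $g_k$, while $b_k\ne0$ and $a_k=\theta_k=0$. Thus (9), (10) and (16) hold at all late iterations, and so does Lemma 4.

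*Rule* (E.1). If this rule is used at a late iteration $k+1$, then $\beta_j^+=0$ for some $j$. Lemma 4 and $\beta_j\neq0$ give $\beta_j<0$. The perturbation makes the $j$th tangential eigenvalue positive, so the number of negative ones strictly decreases. Rule (E.2) does not change the tangential eigenvalues. Hence (E.1) is invoked only finitely often.

*Rule* (E.2). Adding a multiple of $gg^{\mathrm T}$ to $B$ leaves $u(z)$ unchanged, and hence also $U$, $\Phi$, $\gamma$ and $\eta$. By (7), the perturbations made at iteration $k+1$ have total scaled norm at most $\varepsilon_k$. When $\varepsilon_k\le\omega/2$, the factorization used in Lemma 2 shows that they change $\Omega$ by a bounded factor. Lemma 2 therefore still holds.

The only remaining use of the equality of $B^+$ with the next matrix is in (29), whose purpose is to show that $\tau_{k+1}\gtrsim1$. If (E.2) is applied at Step 3 of iteration $k+1$, then $\tau_{k+1}=1$, as shown above. If it is applied only because $B^+$ is singular, then the next step is parallel to $u^+(0)$, which is a null vector of $B^+$. The model curvature along this step comes from the perturbation alone, so $|\lambda_{k+1}|\ge1/\varepsilon_k\ge1$, and (9) gives $\tau_{k+1}\ge\delta$. Lemma 6, and with it (32), follows in all cases. □
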